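\documentclass[11pt,a4paper,parskip=half]{scrartcl}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\Large From Rates to Constants: The Asymptotic Error of Best Approximation of $t^{-\alpha}$ by Real Exponential Sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, up to a factor tending to one, the error of best uniform approximation of $t^{-\alpha}$, $\alpha>0$, by exponential sums with $M$ real exponents. On a fixed interval $[a,b]\subset(0,\infty)$ it is asymptotic to $CM^{\alpha-1/2}\varrho^{-2M}$ with explicit $C$ and $\varrho$. This result extends to positive continuous weights and to a class of Laplace transforms with the same leading singularity. On $[1,\infty)$ the error is asymptotic to an explicit multiple of $M^{\alpha/2-1/4}\e^{-\pi\sqrt{2\alpha M}}$. In particular, it is asymptotic to $4\e^{-\pi\sqrt M}$ for $t^{-1/2}$, and to $2^{13/4}\sqrt{\pi/\e}\,M^{1/4}\e^{-\pi\sqrt{2M}}$ for $1/t$. The proofs use quadrature rules in the frequency domain whose remainders nearly equioscillate in the time domain.\\[1ex]
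\textbf{Keywords:} exponential sums, best uniform approximation, strong asymptotics, Gaussian quadrature, completely monotone functions.\\
\textbf{AMS classification:} 41A25, 41A30, 41A44, 41A50, 65D15.
\end{abstract}

\section{Introduction}

Let $\mathcal E_M$ denote the set of real exponential sums
\[
g(t)=\sum_{j=1}^M\gamma_j\,\e^{\phi_jt},\qquad \gamma_j,\phi_j\in\mathbb R .
\]
For a function $f$ on an interval $\mathcal I$ and a positive continuous weight $v$, we study the error of best approximation
\[
E_M(f,\mathcal I,v):=\inf_{g\in\mathcal E_M}\ \sup_{t\in\mathcal I}\ v(t)\,|f(t)-g(t)| ,
\]
where $v$ is omitted if $v=1$. The most important targets are the powers $t^{-\alpha}$. Their approximations are used to separate variables in energy denominators, in Coulomb potentials and in inverses of Kronecker sums, see \cite{BM05,BM10,BH09}.

These functions also serve as benchmarks for Prony-type methods. Derevianko, Plonka and Petz \cite[Example 6.1]{DPP} test their algorithm ESPIRA, which is based on rational approximation in the frequency domain, on $1/(1+t)$ in $[0,1]$. They compare its error with the optimal one, which has to be taken from extended precision Remez computations \cite{H19}.

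The classical theory gives existence and alternation theorems \cite{Br86,Ka76} and upper bounds. Braess and Saff, see \cite[Theorem VI.3.4]{Br86}, and Braess and Hackbusch \cite{BH05,BH09} showed that completely monotone functions satisfy
\begin{equation}\label{BH}
E_M(f,[a,b])\le 8f(0)\,\varrho^{-2M},\qquad
\varrho:=\exp\Big(\frac{\pi\,\mathbf K(a/b)}{\mathbf K(\sqrt{1-a^2/b^2})}\Big),
\end{equation}
where $\mathbf K(k)$ is the complete elliptic integral of modulus $k$. For $t^{-\alpha}$ one has to shift the origin first, which costs a power of $M$. On $[1,\infty)$ the decay is root-exponential, see \cite{BH05,BH09} and, for related problems, \cite{Ku94}. For $1/t$, the computed errors led to the conjectured rate $\e^{-\pi\sqrt{2M}}$ in \cite{BH05}, and they have been fitted with a prefactor growing like $\log M$, see \cite{BH09,H19}. Koyama \cite{Ko23} obtained further upper bounds from Gauss rules after a change of variable.

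Much more is known for rational approximation. Gonchar and Rakhmanov \cite{GR89} found exact rates. Exact constants were determined by Stahl \cite{St03} for $t^\alpha$ on $[0,1]$ and by Aptekarev \cite{Ap02} for $\e^{-t}$ on $[0,\infty)$, see also \cite{MM24}. We know of no corresponding result for the approximation of $t^{-\alpha}$ by exponential sums. This leads to two questions.
\begin{itemize}
\item What is the exact asymptotic size of the optimal error on a compact interval?
\item What is the analog of Stahl's theorem on the half-line, and is the logarithmic prefactor correct?
\end{itemize}

We answer both. For fixed $\alpha>0$ and $0<a<b<\infty$ we prove
\begin{equation}\label{main1}
E_M(t^{-\alpha},[a,b])\sim\frac{2\sqrt{2\pi}}{\Gamma(\alpha)}\,C_\alpha(a,b)\,M^{\alpha-1/2}\,\varrho^{-2M},
\end{equation}
where $C_\alpha(a,b)$ is given by the integral (\ref{const}), and
\begin{equation}\label{main2}
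E_M(t^{-\alpha},[1,\infty))\sim\frac{2^{\alpha+1}\sqrt{2\pi}}{\Gamma(\alpha)}\Big(\frac{\sqrt{8\alpha M}}{\e}\Big)^{\alpha-1/2}\e^{-\pi\sqrt{2\alpha M}} .
\end{equation}
Thus the prefactor for $1/t$ on the half-line has order $M^{1/4}$ and is not logarithmic. The lower bounds in (\ref{main1}) and (\ref{main2}) are proved for real exponents, which is the setting of \cite{Br86,BH05,BH09,H19}.

As in ESPIRA, our exponents are the poles of an approximant in the frequency domain. On a compact interval they come from a Gauss rule with a varying weight, a device familiar from \cite{GR89,Ap02}. We analyze this rule by comparison with a conformally transplanted Gauss--Laguerre rule. For transplanted rules see \cite{HT08,Ko23}, and for changes of variable at a turning point see \cite{Ol74}. The analysis describes the error on curves around $[a,b]$, where it is exponentially larger than on $[a,b]$. The main new step is a fixed point argument that carries this description to the interval without adding any term to the sum.

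\textbf{Outline of the paper.} Section 2 collects an alternation principle, two conformal maps and properties of the Gauss--Laguerre rule. In Section 3.1 we construct quadrature rules with a prescribed remainder, and in Section 3.2 we prove a weighted and more general form of (\ref{main1}). Section 4 contains the proof of (\ref{main2}) and depends only on Section 2.1. In Section 5 we evaluate the formulas in the standard cases.

We write $a_M\sim b_M$ if $a_M/b_M\to1$, and $a_M\asymp b_M$ if this ratio stays between two positive constants. The letters $c,C$ denote positive constants that may change from line to line. Closed contours are oriented counterclockwise.

\section{Alternation, Conformal Maps and Laguerre Polynomials}

\subsection{Alternation}

All lower bounds rest on the classical argument of de la Vall\'ee Poussin, see \cite{Br86}.

\begin{theorem}\label{alt}
Let $f$ be real and $g\in\mathcal E_N$. If $v(f-g)$ takes values of alternating sign and of modulus at least $\eta>0$ at $N+M+1$ increasing points of $\mathcal I$, then $E_M(f,\mathcal I,v)\ge\eta$.
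\end{theorem}

\begin{proof}
If $\tilde g\in\mathcal E_M$ had a smaller error, then $g-\tilde g$ would change sign $N+M$ times. But a nonzero element of $\mathcal E_{N+M}$ has at most $N+M-1$ real zeros.
\end{proof}

\subsection{Two conformal maps}\label{maps}

Let $H$ be the open right half-plane and $\Omega:=H\setminus[a,b]$. We put
\[
\Delta(t):=\sqrt{(a^2-t^2)(b^2-t^2)},\qquad I:=\int_a^b\frac{\dd t}{|\Delta(t)|}=\int_0^\infty\frac{\dd y}{\Delta(\ii y)},
\]
where $\Delta$ is holomorphic in $\Omega$ and positive on $(0,a)$ and on the imaginary axis. The two integrals are opposite sides of the rectangle onto which $\int\dd t/\Delta$ maps the first quadrant. We define
\begin{equation}\label{zp}
z(t):=\exp\Big(\frac\pi I\int_t^a\frac{\dd\tau}{\Delta(\tau)}\Big),\qquad
p(t):=-\frac{2z'(t)}{z(t)}=\frac{2\pi}{I\,\Delta(t)} .
\end{equation}
Then $z$ maps $\Omega$ conformally onto the annulus $1<|z|<\varrho$, with $\varrho$ from (\ref{BH}). The two sides of $[a,b]$ correspond to the unit circle, and $z(a)=1$, $z(b)=-1$. The inverse map extends to $\varrho^{-1}<|z|<\varrho$ by $t(1/z)=t(z)$. Our constants are geometric means over the two boundary circles,
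\begin{equation}\label{const}
\begin{split}
C_\alpha(a,b)&:=\exp\Big(\frac1I\int_0^\infty\log\big(p(\ii y)^{\alpha-1}|p'(\ii y)|^{1/2}\big)\frac{\dd y}{\Delta(\ii y)}\Big),\\
\langle v\rangle&:=\exp\Big(\frac1I\int_a^b\log v(t)\,\frac{\dd t}{|\Delta(t)|}\Big).
\end{split}
\end{equation}
Replacing $[a,b]$ by $[ca,cb]$ multiplies $p(0)$ by $c^{-1}$ and $C_\alpha(a,b)$ by $c^{-\alpha}$. Our results are compatible with this scaling. \emph{In the proofs of Sections 2 and 3 we therefore assume $p(0)=1$.}

The level curves $\mathcal L_r:=\{t:|z(t)|=r\}$, $1<r<\varrho$, have positive curvature. Indeed, their curvature is a positive multiple of
\[
\re\Big(1+\frac{z\,t''(z)}{t'(z)}\Big)=-\frac I\pi\re\Delta'(t)=\frac I\pi\re\Big(t\varkappa+\frac t\varkappa\Big),\qquad \varkappa:=\sqrt{\frac{t^2-b^2}{t^2-a^2}},
\]
with the principal root. In the first quadrant we have $0<\arg\varkappa<\pi/2-\arg t$, so both terms have positive real part. The fourth quadrant follows by symmetry, and the real points are clear. Since $-\overline{p(\tau)}$ is an outer normal at $\tau\in\mathcal L_r$, there is $c_r>0$ with
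\begin{equation}\label{convex}
\re\big((\tau-t)\,p(\tau)\big)\le-c_r|\tau-t|^2,\qquad t,\tau\in\mathcal L_r .
\end{equation}

As a function of $t^2$, the root $\Delta$ maps $\overline{\mathbb C}\setminus[a^2,b^2]$ conformally onto the complement of a segment of the imaginary axis centered at $0$. Hence $p$ maps $\Omega$ conformally onto $D\setminus[0,1]$, where
\[
D:=\mathbb C\setminus\{\ii y:\ y\in\mathbb R,\ |y|\ge y_0\}
\]
for some $y_0>0$. Let $T$ be the inverse map. Its square is meromorphic in $D$ with a simple zero at $1$ and a simple pole at $0$. Thus $T(s)\sqrt{s/(s-1)}$ is holomorphic and free of zeros in $D$, and positive on $\mathbb R$. By (\ref{zp}),
\begin{equation}\label{Phi}
\Phi(s):=\varrho^{-2}\,z(T(s))^2\,\e^{sT(s)}=\exp\int_1^sT(\sigma)\dd\sigma .
\end{equation}
This function has winding number $-2$ along curves around $[0,1]$. We also note that
\begin{equation}\label{mass}
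\int_0^1|T(s)|\dd s=\int_0^\infty p(\ii y)\dd y=2\pi .
\end{equation}

\subsection{The Gauss--Laguerre rule}

Let $\ell_k$ be the orthonormal polynomials for $w(x):=x^{\alpha-1}\e^{-4Mx}$ on $(0,\infty)$. Their Jacobi matrix $\mathbf J$ has diagonal entries $(2k+\alpha)/(4M)$ and off-diagonal entries $a_k=\sqrt{k(k+\alpha-1)}/(4M)$. The zeros $x_j$ of $\ell_M$ lie in $(0,1+o(1))$, and we denote the Gauss weights by $\lambda_j$, see \cite{Sz75}. On $\mathbb C\setminus[0,1]$ let
\[
J(x):=2x-1+2\sqrt{x(x-1)},\qquad \Phi_0(x):=\exp\Big(4\int_1^x\sqrt{\frac{y-1}y}\dd y\Big).
\]
Here and in Section 3, branches are positive on $(1,\infty)$. Note that $x^{\alpha-1}J(x)^{-\alpha}$ is single-valued. The Plancherel--Rotach formula \cite[Theorem 2.4]{Va07} states that
\begin{equation}\label{PR}
\frac1{\ell_M(x)^2\sqrt{x(x-1)}}=2\pi\,w(x)\,J(x)^{-\alpha}\,\Phi_0(x)^M\big(1+\OO(M^{-1})\big)
\end{equation}
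locally uniformly in $\mathbb C\setminus[0,1]$. We need the following additional facts.

\begin{theorem}\label{lag}
Let $X_M\to X>3$ and $0<2\beta<\min\{\alpha,\frac12\}$. There is a neighborhood $V$ of $[0,X]$ such that, locally uniformly in $V\setminus[0,X]$,
\begin{equation}\label{rem}
R_M(x):=\int_0^{X_M}\frac{w(y)\dd y}{x-y}-\sum_{j=1}^M\frac{\lambda_j}{x-x_j}=\frac{1+\OO(M^{-1})}{\ell_M(x)^2\sqrt{x(x-1)}} .
\end{equation}
Moreover,
\begin{equation}\label{two}
\sum_{j=1}^M\frac1{\lambda_j\,\ell_M'(x_j)^2}=\OO(1),\qquad\int_0^\infty x^{-2\beta}\ell_M(x)^2w(x)\dd x=\OO(1).
\end{equation}
\end{theorem}

\begin{proof}
1. For nonreal $x$, exactness of the Gauss rule gives
\[
\ell_M(x)^2R_M(x)=\int_0^\infty\frac{\ell_M(y)^2w(y)}{x-y}\dd y-\ell_M(x)^2\int_{X_M}^\infty\frac{w(y)}{x-y}\dd y .
\]
The first integral is the entry $(M,M)$ of $(x-\mathbf J)^{-1}$. The nonzero entries in row $k$ of $\mathbf J$ differ from $\frac14,\frac12,\frac14$ by $\OO((1+|k-M|)/M)$. Therefore the vector $\mathbf u$ with $u_k=J(x)^{-|k-M|}/\sqrt{x(x-1)}$ satisfies $\|(x-\mathbf J)\mathbf u-\mathbf e_M\|_2=\OO(M^{-1})$, locally uniformly off $[0,1]$. It follows that the first integral is $u_M+\OO(1/(M|\im x|))$.

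Let $V$ be the $\delta$-neighborhood of $[0,X]$. There $|\ell_M(x)|\le\ell_M(X+\delta)$. By (\ref{PR}) and $\Phi_0(X)>1$, the product $\ell_M(X+\delta)^2\int_{X_M}^\infty w$ is exponentially small if $\delta$ is small. Hence $\ell_M^2R_M-1/\sqrt{x(x-1)}$ is $\OO(1/(M|\im x|))$. This function is holomorphic in $V\setminus[0,X_M]$. Near a real point, we multiply it by $(x-x')(x-x'')$ and apply the maximum principle on a small disk with real diameter $[x',x'']$. This proves (\ref{rem}).

2. Since $\lambda_j^{-1}=a_M\ell_M'(x_j)\ell_{M-1}(x_j)$, the sum in (\ref{two}) equals $a_M^2$. For the integral we use the connection formula $L_M^{(\alpha-1)}=\sum_{k}\frac{(2\beta)_{M-k}}{(M-k)!}L_k^{(\alpha-1-2\beta)}$. By orthogonality,
\begin{align*}
\int_0^\infty L_M^{(\alpha-1)}(y)^2\,y^{\alpha-1-2\beta}\e^{-y}\dd y
&\le C\sum_{k=0}^M(M-k+1)^{4\beta-2}(k+1)^{\alpha-1-2\beta}\\
&\le CM^{\alpha-1-2\beta}.
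\end{align*}
It remains to divide by the squared norm $\Gamma(M+\alpha)/M!$ and to substitute $y=4Mx$.
\end{proof}

\section{Best Approximation on a Compact Interval}

\subsection{Quadrature rules with a prescribed remainder}

Let $h$ be holomorphic in $D$ and real on $\mathbb R$, and define on $D\setminus[0,1]$
\begin{equation}\label{R0}
A_0(s):=\exp\big(\sqrt{s(s-1)}\,h(s)\big),\qquad R_*(s):=2\pi\,s^{\alpha-1}J(s)^{-\alpha}\,\Phi(s)^MA_0(s).
\end{equation}
We show that $R_*$ is asymptotically the remainder kernel of a rule with exactly $M$ nodes. The free function $h$ will later be used to level the error curve.

\begin{theorem}\label{quad}
Fix $h$, $C_0\ge1$, $0<2\beta<\min\{\alpha,\frac12\}$ and a sufficiently large $S$. Let $\omega$ be measurable with
\begin{equation}\label{om}
C_0^{-1}\le\omega(s)\le C_0,\qquad|\omega(s)-1|\le C_0(Ms)^{-\beta},\qquad 0<s\le S .
\end{equation}
Then there are nodes $s_j\in(0,S)$, weights $c_j>0$ and a function $R$ holomorphic in $D\setminus[0,S]$ such that
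\[
\int_0^SF(s)\,s^{\alpha-1}\omega(s)\dd s-\sum_{j=1}^Mc_jF(s_j)=\frac1{2\pi\ii}\oint F(s)R(s)\dd s
\]
for all entire $F$ and all contours in $D$ around $[0,S]$. As $M\to\infty$, we have $R=R_*(1+\OO(M^{-\beta}))$ locally uniformly in $D\setminus[0,S]$ and uniformly in $\omega$. The nodes and weights depend continuously on $\omega$ in the supremum norm.
\end{theorem}

\begin{proof}
1. \emph{The rule.} The function $s^{2M}\sqrt{s(s-1)}\,R_*(s)$ has no zeros in $D\setminus[0,1]$, has winding number zero, and is positive on $(1,\infty)$. Splitting its logarithm by Cauchy integrals gives
\begin{equation}\label{split}
R_*(s)=\frac1{W(s)\,\Pi(s)\sqrt{s(s-1)}} .
\end{equation}
Here $W$ is holomorphic and free of zeros in $D$ and positive on $\mathbb R$, while $\Pi$ is holomorphic and free of zeros in $\mathbb C\setminus[0,1]$ with $\Pi(s)/s^{2M}\to1$ at infinity.

On $[0,S]$ let $\dd\nu_0:=W(s)s^{\alpha-1}\dd s$ and $\dd\nu:=\omega\dd\nu_0$. Let $q$ be the monic orthogonal polynomial of degree $M$ for $\nu$. We apply the Gauss rule of $\nu$ to $F/W$. This defines $s_j$ and $c_j$, continuously in $\omega$, and the classical remainder formula holds with
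\[
R(s):=\frac1{W(s)\,q(s)^2}\int_0^S\frac{q(\sigma)^2}{s-\sigma}\dd\nu(\sigma).
\]
By (\ref{split}) it suffices to prove, locally uniformly off $[0,S]$,
\begin{equation}\label{goal}
\frac{q^2}\Pi=1+\OO(M^{-\beta}),\qquad\int_0^S\frac{q(\sigma)^2}{s-\sigma}\dd\nu(\sigma)=\frac1{\sqrt{s(s-1)}}+\OO(M^{-\beta}).
\end{equation}

2. \emph{A change of variable.} For $s\ge0$ we define $\xi(s)$ by
\[
\int_1^s|T(\sigma)|\dd\sigma=4\int_1^{\xi(s)}\Big|\frac{y-1}y\Big|^{1/2}\dd y .
\]
Then $\xi(1)=1$, and $\xi(0)=0$ by (\ref{mass}). The two integrands have square root singularities of the same type at $0$ and at $1$. Hence $\xi$ is analytic with $\xi'>0$ on $[0,\infty)$. It is unbounded, since $T(s)\to a$ as $s\to+\infty$. We require $\xi(S)>3$. On a small convex neighborhood $\mathcal U$ of $[0,S]$, the map $\xi$ is conformal, and $\Phi_0(\xi)=\Phi$ in $\mathcal U\setminus[0,1]$.

The function $\log(J(\xi(s))/J(s))$ is bounded near $[0,1]$ and has opposite boundary values on the two sides of $(0,1)$. It is thus $\sqrt{s(s-1)}$ times a function holomorphic in $\mathcal U$. Consequently
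\[
\vartheta(s):=\frac14\sqrt{\frac{\xi}{\xi-1}}\,\Big(\log A_0(s)+\alpha\log\frac{J(\xi)}{J(s)}\Big)
\]
is holomorphic in $\mathcal U$, real on the real axis, and vanishes at $0$. Put $\xi_M:=\xi+\vartheta/M$. After shrinking $\mathcal U$, this map is conformal for large $M$, and $m(s):=s^{\alpha-1}/w(\xi_M(s))$ is holomorphic and free of zeros in $\mathcal U$. By the choice of $\vartheta$,
\[
J(\xi_M)^{-\alpha}\Phi_0(\xi_M)^M=J(s)^{-\alpha}\Phi(s)^MA_0(s)\big(1+\OO(M^{-1})\big).
\]
We take $X_M=\xi_M(S)$ in Theorem \ref{lag} and assume $\xi(\mathcal U)\subset V$. By (\ref{PR}) and (\ref{rem}), the three functions
\begin{equation}\label{three}
m\,R_M(\xi_M),\qquad\frac m{\ell_M(\xi_M)^2\sqrt{\xi(\xi-1)}},\qquad R_*
\end{equation}
agree up to factors $1+\OO(M^{-1})$, locally uniformly in $\mathcal U\setminus[0,S]$.

3. \emph{The comparison rule.} Let
\[
\sigma_j:=\xi_M^{-1}(x_j),\qquad\mu_j:=\frac{\lambda_j\,m(\sigma_j)W(\sigma_j)}{\xi_M'(\sigma_j)}>0,\qquad q_0(s):=\prod_{j=1}^M(s-\sigma_j).
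\]
The function
\[
Y:=\Big(\frac{\ell_M(\xi_M)}{q_0}\Big)^2\frac1{mW}\sqrt{\frac{\xi(\xi-1)}{s(s-1)}}
\]
is holomorphic and free of zeros in $\mathcal U$. By (\ref{split}) and (\ref{three}), we have $\log(\Pi/q_0^2)-\log Y=\OO(M^{-1})$ on every fixed contour $\mathcal C\subset\mathcal U$ around $[0,S]$. The first term is holomorphic outside $[0,S]$ and vanishes at infinity, and the second is holomorphic in $\mathcal U$. Cauchy's formula separates them, so that
\begin{equation}\label{Y}
\Pi/q_0^2=1+\OO(M^{-1}),\qquad Y=1+\OO(M^{-1}),
\end{equation}
locally uniformly in their respective domains. In particular, $\mu_jq_0'(\sigma_j)^2\asymp\lambda_j\ell_M'(x_j)^2$, and $q_0^2\dd\nu_0\asymp\ell_M(\xi_M)^2w(\xi_M)\dd s$ on $[0,S]$. Thus (\ref{two}) yields
\begin{equation}\label{two2}
\sum_{j=1}^M\frac1{\mu_j\,q_0'(\sigma_j)^2}=\OO(1),\qquad\int s^{-2\beta}q_0^2\dd\nu_0=\OO(1).
\end{equation}
Further, we substitute $x=\xi_M(s)$ in the Gauss--Laguerre rule. By (\ref{split}), (\ref{three}) and (\ref{Y}), every $F$ holomorphic on and inside $\mathcal C$ satisfies
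\begin{equation}\label{E}
\int F\dd\nu_0-\sum_{j=1}^M\mu_jF(\sigma_j)=\frac1{2\pi\ii}\oint_{\mathcal C}\frac{F(s)}{q_0(s)^2}\,\frac{1+\OO(M^{-1})}{\sqrt{s(s-1)}}\dd s,
\end{equation}
where the $\OO$-term does not depend on $F$.

4. \emph{Comparison of the two rules.} Let $\|\cdot\|$ be the norm of $L_2(\nu_0)$. For a real polynomial $P$ of degree less than $M$, put $[P]:=\max_{\mathcal C}|P/q_0|$. The partial fraction decomposition of $P/q_0$, the Cauchy--Schwarz inequality and (\ref{two2}) give $[P]^2\le C\sum_j\mu_jP(\sigma_j)^2$.

For $F=P^2$ and $F=Pq_0$, the main term on the right of (\ref{E}) vanishes, since its integrand is $\OO(s^{-2})$ at infinity. The first choice gives $[P]^2\le C\|P\|^2+C[P]^2/M$, and so $[P]\le C\|P\|$ for large $M$. The second then gives $|\int Pq_0\dd\nu_0|\le C\|P\|/M$. By (\ref{om}) and (\ref{two2}) we have $\|q_0\|=\OO(1)$ and $\|(\omega-1)q_0\|=\OO(M^{-\beta})$. For $P=q_0-q$, the orthogonality of $q$ now implies
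\[
C_0^{-1}\|P\|^2\le\int P^2\dd\nu=\int Pq_0\dd\nu\le CM^{-\beta}\|P\| .
\]
Hence $\|q-q_0\|$ and $[q-q_0]$ are $\OO(M^{-\beta})$. Since $\mathcal C$ can be taken arbitrarily close to $[0,S]$, the maximum principle and (\ref{Y}) give the first part of (\ref{goal}). Moreover, $q^2\dd\nu-q_0^2\dd\nu_0$ has total variation $\OO(M^{-\beta})$. The second part therefore follows from (\ref{E}) with $F(\sigma)=q_0(\sigma)^2/(s-\sigma)$ and $s$ outside $\mathcal C$.
\end{proof}

\subsection{The error of best approximation}

Formula (\ref{main1}) is the case $\omega=v=1$ of the next theorem.

\begin{theorem}\label{compact}
Let $0<a<b<\infty$, $\alpha>0$, and let $v$ be positive and continuous on $[a,b]$. Let
\[
f(t)=\frac1{\Gamma(\alpha)}\int_0^\infty\e^{-ts}s^{\alpha-1}\omega(s)\dd s,
\]
where $\omega$ is measurable, lies between two positive constants, and satisfies $\omega(s)=1+\OO(s^{-\beta})$ as $s\to\infty$ for some $\beta>0$. Then
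\[
E_M(f,[a,b],v)\sim\varepsilon_M:=\frac{2\sqrt{2\pi}}{\Gamma(\alpha)}\,C_\alpha(a,b)\,\langle v\rangle\,M^{\alpha-1/2}\varrho^{-2M}.
\]
\end{theorem}

\begin{proof}
We may assume $2\beta<\min\{\alpha,\frac12\}$. Both sides are monotone and homogeneous in $v$, so by uniform approximation we may also assume that $v$ is a polynomial.

1. \emph{Choice of $h$.} On $\Omega$ we consider
\[
G(t):=p(t)^{\alpha-1}J(p(t))^{-\alpha}\sqrt{p'(t)},
\]
with the branch that is positive on $(0,a)$. The map $p$ reverses the orientation of $\mathcal L_r$. Hence $p'$ has winding number $-2$ along $\mathcal L_r$, while $p^{\alpha-1}J(p)^{-\alpha}$ has winding number $1$. It follows that $\log G$ is single-valued.

The functions $p$, $p'$ and $J(p)$ are meromorphic in $z$ on the closed annulus. Therefore $\log|G|$ is the Poisson integral of its boundary values, which have only finitely many logarithmic singularities. Its means over the two circles agree. They equal $\log C_\alpha(a,b)$, since $|J(p)|=1$ on the outer circle.

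Put $c_*:=C_\alpha(a,b)\langle v\rangle$. The Poisson integral of the values $0$ on $|z|=\varrho$ and $\log(c_*/(v|G|))$ on $|z|=1$ has mean zero on both circles. It is thus the real part of a holomorphic function, which by symmetry we can take to be real for real $z$. We regard this function as a function of $s=p(t)$ and call it $\log A_0$. By reflection it is bounded near $[0,1]$, and its boundary values on the two sides of $(0,1)$ are opposite. So $A_0$ has the form (\ref{R0}). The function
\[
A(z):=c_*^{-1}\,G(t)\,A_0(p(t))
\]
satisfies $|A|=1/v$ on the unit circle and extends holomorphically across it. Its logarithm is single-valued and real at $z=\pm1$.

2. \emph{The error on a level curve.} We fix an integer $n\ge\max\{2,\alpha\}$ and a number $S$ as in Theorem \ref{quad} with $aS>2\log\varrho$. Let $d:=(2\alpha+6)/\log\varrho$ and $m_0:=\lceil d\log M\rceil$. We then fix $r\in(1,\sqrt\varrho)$ so close to $1$ that $d\log r\le\beta/2$ and that $p(\mathcal L_r)$ encloses $[0,S]$.

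Choose $C_0$ such that $\omega(M\,\cdot)$ satisfies (\ref{om}) even with $C_0/2$ in place of $C_0$. Let $\tilde\omega$ be any function such that $\tilde\omega(M\,\cdot)$ satisfies (\ref{om}). Theorem \ref{quad} with $F(s)=\e^{-Mts}$ provides $g\in\mathcal E_M$ with
\[
e(t):=\frac1{\Gamma(\alpha)}\int_0^{SM}\e^{-ts}s^{\alpha-1}\tilde\omega(s)\dd s-g(t)=\frac{M^\alpha}{2\pi\ii\,\Gamma(\alpha)}\oint_{p(\mathcal L_r)}\e^{-Mts}R(s)\dd s .
\]
Let $t\in\mathcal L_r$ and substitute $s=p(\tau)$. By (\ref{Phi}),
\[
\e^{-Mts}\Phi(s)^M=\varrho^{-2M}z(\tau)^{2M}\e^{M(\tau-t)p(\tau)} .
\]
By (\ref{convex}), its modulus is at most $(r/\varrho)^{2M}\e^{-c_rM|\tau-t|^2}$. The phase $\log\Phi(s)-ts$ has a saddle point at $s=p(t)$, with second derivative $1/p'(t)$. Laplace's method therefore gives, uniformly in $t\in\mathcal L_r$ and in $\tilde\omega$,
\begin{equation}\label{level}
\begin{split}
e(t)&=\frac{M^\alpha}{\Gamma(\alpha)}\sqrt{\frac{p'(t)}{2\pi M}}\;\e^{-Mtp(t)}R_*(p(t))\big(1+\OO(M^{-\beta})\big)\\
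&=\frac{\varepsilon_M}2\,z^{2M}A(z)\big(1+\OO(M^{-\beta})\big).
\end{split}
\end{equation}
The sign of the root is read off at the point $t\in(0,a)$, where the contour crosses the real axis upward, and is then fixed by continuity.

Since $e$ is entire and real on $\mathbb R$, we have Laurent expansions
\[
(1+t)^ne(t)=\sum_{k\in\mathbb Z}e_kz^k,\quad e_k=e_{-k}\in\mathbb R,\qquad(1+t)^nA(z)=\sum_{k\in\mathbb Z}\hat A_kz^k .
\]
Cauchy's formula on $|z|=r$ and (\ref{level}) yield, uniformly in $k$,
\begin{equation}\label{coef}
e_k=\frac{\varepsilon_M}2\hat A_{k-2M}+\OO\big(\varepsilon_MM^{-\beta}r^{2M-k}\big),\qquad|e_k|\le C\varepsilon_Mr^{2M-k}.
\end{equation}
These estimates are good enough on the unit circle for $k>2M-m_0$. The lower frequencies have to be removed.

3. \emph{The fixed point.} Let $\mathcal B$ be the compact convex set of real vectors $\mathbf b=(b_k)_{k=0}^{2M-m_0}$ with $|b_k|\le M\varepsilon_Mr^{2M-k}$. For $\mathbf b\in\mathcal B$, the function
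\[
f_{\mathbf b}(t):=(1+t)^{-n}\sum_{|k|\le2M-m_0}b_{|k|}\,z(t)^k
\]
is holomorphic in all of $H$, because the sum is invariant under $z\mapsto1/z$. For large $M$,
\[
|1+t|^n|f_{\mathbf b}(t)|\le2M\varepsilon_M\varrho^{2M}\sum_{j\ge m_0}(r/\varrho)^j\le CM^{\alpha+1/2}\varrho^{-m_0/2}\le M^{-2},\qquad t\in H .
\]
Hence $f_{\mathbf b}$ is the Laplace transform of a real function $\chi_{\mathbf b}$ that is linear in $\mathbf b$. The inversion formula on the line $\re t=1/s$ shows that $|\chi_{\mathbf b}(s)|\le CM^{-2}\min\{1,s^{n-1}\}$. Thus
\[
\tilde\omega(s):=\omega(s)+\Gamma(\alpha)s^{1-\alpha}\chi_{\mathbf b}(s)
\]
differs from $\omega$ by $\OO(M^{-1})$ on $(0,SM]$ and is admissible in step 2.

The resulting map $\mathbf b\mapsto(e_k)_{k=0}^{2M-m_0}$ is continuous. By (\ref{coef}), it sends $\mathcal B$ into itself for large $M$. Brouwer's theorem provides a fixed point $\mathbf b$. For the corresponding $g$ we have on $[a,b]$
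\[
f+f_{\mathbf b}-g=e+\OO(M^\alpha\e^{-aSM})=e+o(\varepsilon_M),
\]
and $f_{\mathbf b}$ is exactly the low frequency part of $e$.

4. \emph{Equioscillation.} For $t\in[a,b]$ we write $z=\e^{\ii\theta}$, $0\le\theta\le\pi$. We have $M^{-\beta}r^{m_0}=\OO(M^{-\beta/2})$ and $\sum_k|\hat A_k|<\infty$. So step 3 and (\ref{coef}) give, uniformly,
\[
f(t)-g(t)=\frac2{(1+t)^n}\re\sum_{k>2M-m_0}e_kz^k+o(\varepsilon_M)=\varepsilon_M\re\big(z^{2M}A(z)\big)+o(\varepsilon_M).
\]
By step 1 this means
\[
v(t)\big(f(t)-g(t)\big)=\varepsilon_M\big(\cos(2M\theta+\psi(\theta))+o(1)\big),
\]
where $\psi$ is continuous and $\psi(0)=\psi(\pi)=0$. The upper bound follows. The cosine takes the values $\pm1$ alternately at $2M+1$ points, and Theorem \ref{alt} gives the lower bound.
\end{proof}

\section{Best Approximation on the Half-Line}

The right side of (\ref{main2}) is asymptotically unchanged if $M$ is altered by $o(\sqrt M)$. We can therefore afford some superfluous terms and work with an explicit rule. Away from its largest nodes, this rule behaves like the trapezoidal rule in $\log s$ used in \cite{Ku94,BM10}, but with a slowly varying step size.

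\begin{theorem}\label{half}
For every fixed $\alpha>0$, formula $(\ref{main2})$ holds as $M\to\infty$.
\end{theorem}

\begin{proof}
We fix $S\ge3$ and a sign $\lambda=\pm1$. The choice $\lambda=1$ will give the upper bound and $\lambda=-1$ the lower bound. Let $\varepsilon\to0$ be the target error. Constants may depend on $\alpha$ and $S$.

1. \emph{The phase function.} Put
\[
L:=\log\frac1\varepsilon,\qquad K:=\frac{2L}\pi,\qquad B:=L^{1/3},\qquad s_0^\alpha:=\frac{\sqrt\alpha\,\Gamma(\alpha)}{2\pi}\,\varepsilon .
\]
With $u=u(s):=\log(s/s_0)$, we define
\[
\kappa_0(s):=\frac2\pi\Big(\alpha u-\frac12\log u\Big),\qquad\kappa(s):=\kappa_0(s)+\lambda\big(L^{1/4}u^{-1/2}+s^{1/4}\big)
\]
on $\mathcal S:=\{s:\ s_0\e^B\le|s|\le SK,\ |\arg s|\le3\pi/4\}$. The term containing $\lambda$ is a safety margin. Uniformly on $\mathcal S$,
\begin{equation}\label{slow}
\kappa(s)\sim\frac{2\alpha}\pi\,u(|s|)\to\infty,\qquad s\kappa'(s)=\OO\big(\kappa(|s|)^{1/4}\big).
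\end{equation}
On the upper half of $\mathcal S$ let
\[
\zeta(s):=\int_K^s\kappa(\sigma)\sqrt{1-\sigma^2/K^2}\,\frac{\dd\sigma}\sigma,\qquad\frac43Z(s)^{3/2}:=\ii\zeta(s),
\]
where for real $s<K$ the root is positive and $\arg Z=\pi$.

We claim that $Z$ extends holomorphically to $\mathcal S$, is real with $Z'>0$ on the real axis, and satisfies $\im Z>0$ for $\im s>0$. For $|s|\le K/2$ this follows from $\im\zeta(s)\ge c\,\kappa(|s|)\arg s$, which is obtained by integrating along a circle. For $|s|\asymp K$ we have $\kappa/K\to1$. Hence $K^{-2/3}Z(Kx)$ converges locally uniformly to a negative multiple of Olver's turning point variable
\[
\Big(\frac32\int_x^1\sqrt{1-\sigma^2}\,\frac{\dd\sigma}\sigma\Big)^{2/3}.
\]
This variable is univalent in $|\arg x|<\pi$, and real and decreasing for $x>0$, see \cite[Chapter 11, \S10]{Ol74}. The claim follows for small $\varepsilon$.

We use the kernel
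\[
Q(s):=\frac{\operatorname{Bi}(Z(s))-\ii\operatorname{Ai}(Z(s))}{2\operatorname{Ai}(Z(s))} .
\]
For $|Z|\to\infty$, the Airy asymptotics \cite[Chapter 11]{Ol74} give
\begin{equation}\label{airy}
Q=\frac{\e^{\ii\zeta}}{1+o(1)}\quad\Big(0\le\arg Z\le\frac{2\pi}3\Big),\qquad
Q=\frac{\e^{\ii\zeta}}{1+\ii\e^{\ii\zeta}+o(1)}\quad\Big(\frac{2\pi}3\le\arg Z\le\pi\Big).
\end{equation}
We choose $s_1\in[s_0\e^B,2s_0\e^B]$ with $\ii\e^{\ii\zeta(s_1)}=1$. On the upper arc $s=s_1\e^{\ii\varphi}$ we then have $\ii\e^{\ii\zeta}=\exp(-\kappa(s_1)\varphi(1+o(1)))$, and so $|Q|\le C|\e^{\ii\zeta}|$ there.

2. \emph{The exponential sum.} Fix an integer $n>\alpha$, and let
\[
s_2:=s_0\e^{2B},\qquad\chi(s):=\big(1-(1+s/s_2)^{-n}\big)^n .
\]
For $|\arg s|\le3\pi/4$ we have $|\chi|\le C\min\{1,|s/s_2|^n\}$ and $|1-\chi|\le C\min\{1,|s_2/s|^n\}$. We split $t^{-\alpha}=\Gamma(\alpha)^{-1}\int_0^\infty\e^{-ts}s^{\alpha-1}\dd s$ by means of $1=(1-\chi)+\chi$.

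In the variable $x=\log(s/s_2)$, the integrand of the first part is holomorphic and bounded by $Cs_2^\alpha\e^{-c|\re x|}$ on $|\im x|\le\pi/4$, uniformly for $t\ge0$. The truncated trapezoidal rule with $j$ nodes therefore has error $\OO(s_2^\alpha\e^{-c\sqrt j})$, see \cite[Section 3.2]{Ste93}. This is $o(\varepsilon)$ for a suitable $j=\OO(B^2)=o(L)$.

The second part has the integrand $F(s):=\e^{-ts}s^{\alpha-1}\chi(s)/\Gamma(\alpha)$. For $t\ge1$, the ranges $s<s_1$ and $s>SK$ contribute $o(\varepsilon)$. Let $\sigma_j$ be the zeros of $\operatorname{Ai}(Z)$ in $(s_1,K)$, and let $\mathcal P$ be a path from $s_1$ to $SK$ in the upper half of $\mathcal S$. We apply the residue theorem to $F\operatorname{Bi}(Z)/\operatorname{Ai}(Z)$ on $\mathcal P$ and its mirror image. Since the Wronskian of $\operatorname{Ai}$ and $\operatorname{Bi}$ is $1/\pi$, we obtain
\[
\sum_j\frac{F(\sigma_j)}{\operatorname{Ai}'(Z(\sigma_j))^2\,Z'(\sigma_j)}-\int_{s_1}^{SK}F\dd s=2\im\int_{\mathcal P}FQ\dd s .
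\]
Adding the two rules gives a real exponential sum $g$ with
\begin{equation}\label{err}
g(t)-t^{-\alpha}=2\im\int_{\mathcal P}FQ\dd s+o(\varepsilon),\qquad t\ge1 .
\end{equation}
The number of zeros $\sigma_j$ is $|\zeta(s_1)|/(2\pi)+\OO(1)$, and the margin contributes only $\OO(L^{3/4})$ to it. Using $\int_0^1(\sqrt{1-x^2}-1)\dd x/x=\log2-1$, we see that $g$ has $N(\varepsilon)+o(L)$ terms, where
\begin{equation}\label{N}
2\pi N(\varepsilon):=\int_{s_0}^K\kappa_0(s)\frac{\dd s}s+K(\log2-1).
\end{equation}

3. \emph{The integrand on the imaginary axis.} For $s_1\le y\le SK$ and $u=u(y)$, let $\mu(y):=\im\zeta(\ii y)-\frac\pi2\kappa_0(y)$. Then
\begin{equation}\label{size}
y^\alpha|\e^{\ii\zeta(\ii y)}|=s_0^\alpha\sqrt u\;\e^{-\mu(y)} .
\end{equation}
We show that
\begin{equation}\label{margin}
\lambda\mu(y)\asymp L^{1/4}u^{-1/2}+y^{1/4}=\OO\big(\kappa(y)^{1/4}\big).
\end{equation}
For a function $\psi$ that is real on the positive axis, put
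\[
\Lambda[\psi]:=\im\int_K^{\ii y}\psi(s)\sqrt{1-s^2/K^2}\,\frac{\dd s}s .
\]
The path may start at any point of $(0,K]$ in the domain of $\psi$. Passing close to the origin, we find $\Lambda[1]=\pi/2$ and
\[
\Lambda[s^{1/4}]=\sin\frac\pi8\int_0^yx^{-3/4}\sqrt{1+x^2/K^2}\dd x\asymp y^{1/4}.
\]
For the other terms we start at $\min\{y,K\}$, so that $\log(s/y)$ stays bounded on the path. This gives $\Lambda[u(\cdot)^{-1/2}]\sim\frac\pi2u^{-1/2}$. Moreover, $\kappa_0(s)=\kappa_0(y)+y\kappa_0'(y)\log(s/y)+\OO(u^{-2})$ with bounded $y\kappa_0'(y)$. The linear term contributes $\OO(y^2/K^2)$. For $y\le K$ this holds because $\log(s/y)\dd s/s$ is real on the circle $|s|=y$, and for $y>K$ it is trivial. Thus $\Lambda[\kappa_0]=\frac\pi2\kappa_0(y)+\OO(u^{-2}+y^2/K^2)$. This error is of smaller order than the margin, and (\ref{margin}) follows.

4. \emph{The saddle point.} Let $\tau(y):=\kappa(y)\sqrt{y^{-2}+K^{-2}}$ for $s_1\le y\le SK$. By (\ref{slow}),
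\begin{equation}\label{mono}
y\tau'(y)/\tau(y)\le-c,\qquad\tau(SK/3)\to\sqrt{1+9S^{-2}}>1+2S^{-2}.
\end{equation}
Let $t=\tau(y)$ with $3s_1\le y\le SK/3$, and put $P(s):=\ii\zeta(s)-ts$. For a small fixed $\delta>0$, we compose $\mathcal P$ of five pieces: an arc of $|s|=s_1$, a piece of the ray $\arg s=\frac\pi2+\delta$, the central piece $s=\ii y\e^{(1-\ii)x}$ with $|x|\le\delta$, a piece of the ray $\arg s=\frac\pi2-\delta$, and an arc of $|s|=SK$. On the last four pieces $|Z|\to\infty$, and $\im\zeta\to\infty$ wherever $\arg Z\ge2\pi/3$. So (\ref{airy}) gives $Q\sim\e^{\ii\zeta}$ there.

On the central piece, (\ref{slow}) and Taylor's formula give, with $k:=\kappa(y)$,
\[
P(s)-P(\ii y)=-\frac{kx^2}{\sqrt{1+y^2/K^2}}+\OO\big(k|x|^3+k^{1/4}|x|\big).
\]
We apply Laplace's method, using (\ref{size}) and $s_0^\alpha\sqrt{2\pi u/k}\sim\Gamma(\alpha)\varepsilon/2$. The central piece contributes
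\[
\frac\varepsilon2\,\mathcal A(y)\,\e^{\ii\Theta(y)}\big(\chi(\ii y)+o(1)\big)
\]
to $\int_{\mathcal P}FQ\dd s$, where
\[
\mathcal A(y):=(1+y^2/K^2)^{1/4}\e^{-\mu(y)},\qquad\Theta(y):=\re\zeta(\ii y)-y\tau(y)+\frac{\pi\alpha}2-\frac\pi4 .
\]

The other pieces contribute $o(\varepsilon)$, as we now show. For $s_1\le\rho\le SK$ and $|\varphi|\le\delta$, integration along a circle gives
\begin{equation}\label{ray}
\re P(\ii\rho\e^{\ii\varphi})-\re P(\ii\rho)=t\rho\sin\varphi-\rho\,\tau(\rho)\,\varphi\,\big(1+\OO(\delta^2)+o(1)\big).
\end{equation}
By (\ref{mono}), we have $t\le\e^{-c\delta}\tau(\rho)$ on the first ray, where $\varphi=\delta$, and $t\ge\e^{c\delta}\tau(\rho)$ on the second, where $\varphi=-\delta$. In both cases (\ref{ray}) is at most $-c\kappa(\rho)$, once $\delta$ has been fixed small enough. By (\ref{size}) and (\ref{margin}), the rays contribute at most $C\varepsilon\int_B^\infty\e^{-cu}\dd u=o(\varepsilon)$.

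On the inner arc $\re P\le0$. This is clear for $\arg s\le\pi/2$ and follows from (\ref{ray}) beyond. So this arc contributes $\OO(s_1^\alpha\e^{-nB})=o(\varepsilon)$.

On the outer arc we have $\ii\zeta'(s)=\sqrt{1-K^2/s^2}+o(1)$, and the root differs from $1$ by at most $S^{-2}$. We integrate from $\ii SK$, where $\im\zeta=L+o(L)$, along an arc of length at most $2\re s$. This gives
\[
\re P(s)\le-L-(t-1-2S^{-2})\re s+o(L)\le-(1+c)L,
\]
by (\ref{mono}) and $\re s\ge SK\sin\delta$. Altogether, (\ref{err}) becomes
\begin{equation}\label{curve}
g(t)-t^{-\alpha}=\varepsilon\,\mathcal A(y)\Big(\im\big(\e^{\ii\Theta(y)}\chi(\ii y)\big)+o(1)\Big)+o(\varepsilon),\qquad t=\tau(y),
\end{equation}
uniformly for $3s_1\le y\le SK/3$.

For $t>\tau(3s_1)$ we use only the two arcs and the ray $\arg s=\frac\pi2-\delta$. The part with $|s|\le9s_1$ is estimated like the inner arc, and the rest as before. Hence $g(t)-t^{-\alpha}=o(\varepsilon)$ uniformly for these $t$.

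5. \emph{The upper bound.} Let $\lambda=1$. Then (\ref{margin}) gives $\mathcal A\le1+o(1)$. For $u\ge3B$ we have $\chi(\ii y)\to1$, and for $u\le3B$ we have $\mathcal A\to0$. The error is therefore at most $(1+o(1))\varepsilon$ for all $t\ge\tau(SK/3)$. Rescaling $t$, we obtain
\begin{equation}\label{up}
E_M(t^{-\alpha},[1,\infty))\le\big((1+9S^{-2})^{\alpha/2}+o(1)\big)\varepsilon\qquad\text{for }M\ge N(\varepsilon)+o(L).
\end{equation}

6. \emph{The lower bound.} Let $\lambda=-1$, so that $\mathcal A\ge1$. Between $y_1:=s_0\e^{3B}$ and $y_2:=SK/3$ we have $\chi(\ii y)\to1$. A primitive of $\sqrt{1+x^2}/x$ is $\sqrt{1+x^2}-\operatorname{arsinh}(1/x)$. Together with (\ref{N}) this gives
\begin{align*}
\Theta(y_2)-\Theta(y_1)&=\int_{y_1}^{y_2}\kappa_0(y)\sqrt{1+y^2/K^2}\,\frac{\dd y}y-K\sqrt{1+S^2/9}+o(L)\\
&=2\pi N(\varepsilon)-K\operatorname{arsinh}(3/S)+o(L).
\end{align*}
By (\ref{curve}), the error alternates with modulus at least $(1-o(1))\varepsilon$ at no fewer than $2N(\varepsilon)-L/S$ points of $[1,\infty)$. Since $g$ has $N(\varepsilon)+o(L)$ terms, Theorem \ref{alt} yields
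\begin{equation}\label{low}
E_M(t^{-\alpha},[1,\infty))\ge(1-o(1))\varepsilon\qquad\text{for }M\le N(\varepsilon)-2L/S .
\end{equation}

7. \emph{Inversion.} With $U:=\log(K/s_0)$, definition (\ref{N}) reads
\[
2\pi^2\alpha N(\varepsilon)=(\alpha U)^2-\alpha U(\log U-1)+2\alpha L(\log2-1).
\]
Taking the square root and inserting $s_0$, we find
\[
\pi\sqrt{2\alpha N(\varepsilon)}=L+\Big(\alpha-\frac12\Big)\log\frac K\e+\log\frac{2^{\alpha+1}\sqrt{2\pi}}{\Gamma(\alpha)}+o(1).
\]
Now let $\varepsilon$ be $\e^\eta$ times the right side of (\ref{main2}), with fixed real $\eta\ne0$. Then $K\sim\sqrt{8\alpha M}$, and hence
\[
N(\varepsilon)=M-\Big(\frac\eta{\pi^2\alpha}+o(1)\Big)L .
\]
For $\eta>0$ we can apply (\ref{up}). For $\eta<0$ and $S>2\pi^2\alpha/|\eta|$ we can apply (\ref{low}). Letting first $M\to\infty$, then $S\to\infty$ and finally $\eta\to0$ proves (\ref{main2}).
\end{proof}

\section{Application to the Standard Test Functions}

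\begin{example}
The function $1/(1+t)$ on $[0,1]$ corresponds to $\alpha=1$ and $[a,b]=[1,2]$. Here $\varrho^2\approx135.85$ and $2\sqrt{2\pi}\,C_1(1,2)\approx2.54$. For $M=5$, the right side of (\ref{main1}) is about $1.23\cdot10^{-10}$. The optimal error quoted in \cite{DPP} from \cite{H19} is $1.26\cdot10^{-10}$, so the asymptotic formula is already within three percent. The error reported in \cite{DPP} for ESPIRA-II is $1.96\cdot10^{-10}$.
\end{example}

\begin{example}
The relative error for $t^{-\alpha}$ corresponds to $v(t)=t^\alpha$. The measure $\dd t/|\Delta(t)|$ is invariant under $t\mapsto ab/t$, so $\langle v\rangle=(ab)^{\alpha/2}$. By Theorem \ref{compact}, the optimal relative error on $[a,b]$ is asymptotically $(ab)^{\alpha/2}$ times the optimal absolute error.
\end{example}

\begin{example}
For $\alpha=\frac12$ and $\alpha=1$, Theorem \ref{half} gives
\[
E_M(t^{-1/2},[1,\infty))\sim4\,\e^{-\pi\sqrt M},\qquad E_M(t^{-1},[1,\infty))\sim2^{13/4}\sqrt{\pi/\e}\;M^{1/4}\,\e^{-\pi\sqrt{2M}},
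\]
where $2^{13/4}\sqrt{\pi/\e}\approx10.23$. The ratio $M^{1/4}/\log(2+M)$ varies by less than four percent for $15\le M\le100$. This explains why a logarithmic prefactor can fit computed errors well.
\end{example}

\section{Conclusions}

We have determined the asymptotic error, including the constant, of best uniform approximation of $t^{-\alpha}$ by real exponential sums on every fixed interval $[a,b]\subset(0,\infty)$ and on $[1,\infty)$. On compact intervals the result also holds with weights and for the Laplace transforms in Theorem \ref{compact}. For these functions, the error of methods such as ESPIRA can be compared with the asymptotic optimum without a Remez computation.

Two problems remain open here. Our lower bounds use the zero count for real exponential sums, and we have not shown that complex exponents cannot lower the error. We have also not treated the transition between (\ref{main1}) and (\ref{main2}), in which $b/a$ grows with $M$.

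\end{document}
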